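# On estimation of the $L_r$ norm of a regression function under non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Keywords:** integral norm, non-Gaussian regression, deconvolution, minimax rate.

*2020 Mathematics Subject Classification.* 62G08; Secondary 62G20, 62C20.

## Abstract

A function $f$ of Hölder smoothness $\beta$ is observed at $n$ equidistant points. The errors are independent, and their known density has finite Fisher information and a finite degree of smoothness $s>1$. We ask whether the white noise rates for estimating $\|f\|_r$ remain valid in this model. We find the minimax rate, up to logarithmic factors, for all $1\le r<\infty$, $\beta>0$ and $s>1$.

When $\beta<1/(2s-2)$, every one of these norms can be estimated polynomially faster than $f$ itself. In white noise this is possible only for even integers $r$. For example, with Laplace errors and $1/3\le\beta<1$, the rate for $\|f\|_1$ is exactly $n^{-1/3}$, while the rate for $f$ is $n^{-\beta/(2\beta+1)}$. For even $r$ a new family of exponents appears. They are attained by an estimator which combines deconvolution with smoothing at up to $r-1$ different bandwidths.

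## 1 Introduction

Much of the theory of functional estimation is developed in the Gaussian white noise model, with the understanding that the conclusions carry over to regression. This understanding is usually justified when the function itself is estimated: for regular error distributions, the shape of the error density affects only the constants. Here we examine it for the $L_r$ norm.

The white noise theory is due to Lepski, Nemirovski and Spokoiny (1999), who found a dichotomy on Hölder classes of smoothness $\beta$. For an even integer $r$, the minimax rate for $\|f\|_r$ is $n^{-\beta/(2\beta+1-1/r)}$. For every other $r\ge1$, the rate $n^{-\beta/(2\beta+1)}$ of estimating $f$ can be improved by logarithmic factors at most. Cai and Low (2011) obtained sharp results for the $\ell_1$ norm of a Gaussian mean. Han, Jiao and Mukherjee (2020) determined the logarithmic factor on Nikolskii–Besov classes with finite integrability index. Goldenshluger and Lepski (2022) treated norms of a density.

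Rates can be transferred to regression through asymptotic equivalence; see Brown and Low (1996) for Gaussian errors and Grama and Nussbaum (2002) for other errors. The latter theorem requires a smoothness condition on the error density which becomes stronger as $\beta$ decreases. For Laplace errors it requires $\beta>1$. We know of no study of the minimax rate for $\|f\|_r$ when this condition fails.

A short calculation shows that the question has content. If $\xi$ has density $\frac12e^{-|y|}$, then $E|\theta+\xi|=|\theta|+e^{-|\theta|}$, and the last term is twice the density of $\theta+\xi$ at zero. Hence, for $Y_i=f(i/n)+\xi_i$, the statistic

$$\frac1n\sum_{i=1}^n\Big(|Y_i|-\delta^{-1}\mathbf 1(|Y_i|\le\delta)\Big),\qquad \delta=n^{-1/3},$$

estimates $n^{-1}\sum_i|f(i/n)|$ with error $O(n^{-1/3})$. For $\beta<1$ this is below the white noise lower bound.

Such estimators belong to deconvolution theory; see Fan (1991), Butucea and Comte (2009), and especially Pensky (2017). The last paper treats absolute moments of a mixing distribution, including sparse ones, and is the closest to our problem on this side. In that theory the means are exchangeable, so the positions of the observations carry no information. In regression one can use both the smoothness of $f$ and the roughness of the error density. Our aim is to find out how much the two give together.

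Suppose first that $r$ is not an even integer. If $r$ is less than the smoothness $s$ of the errors, the better of the two separate methods has the optimal exponent. If $r>s$, we combine them and obtain an exponent depending on $r$, $\beta$ and $s$.

The even case, which is the simpler one in white noise, becomes the more delicate. We write $f^r$ as a telescoping sum and treat each term at its own bandwidth. The bandwidths obey a recursion, and the exponent is the largest of finitely many rational functions of $\beta$. Even the classical rate $n^{-2\beta/(4\beta+1)}$ for the $L_2$ norm can be improved. The matching lower bound is the main technical part of the paper. It rests on priors which move $r$-point correlations from large to small distances without altering low-dimensional marginal distributions.

Several ingredients are borrowed. Priors with matched moments, obtained by duality from polynomial approximation, come from Lepski, Nemirovski and Spokoiny (1999). Products of estimators at different resolutions were used for polynomial functionals by Kerkyacharian and Picard (1996) and by Robins, Li, Tchetgen and van der Vaart (2008). Our data-driven choice of a threshold is in the spirit of Lepski (1990).

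Section 2 states the results, Section 3 describes the estimators, and Section 4 gives the proofs.

## 2 Problem and main results

We observe

$$Y_i=f(x_i)+\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{2.1}$$

The function $f$ belongs to the class $\Sigma=\Sigma_\varrho(\beta,L)$, where $\beta,L>0$ and $0<\varrho\le1$ are known. This means that $|f|\le\varrho$ on $[0,1]$, and that the derivative of order $\lceil\beta\rceil-1$ satisfies the Hölder condition with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. For a fixed $r\in[1,\infty)$ we study

$$\mathcal R^*(n)=\inf_{\widehat F}\sup_{f\in\Sigma}E\big|\widehat F-\|f\|_r\big|,\qquad \|f\|_r^r=\int_0^1|f(x)|^r\,dx .$$

The errors are independent, with a known positive density $p$ and characteristic function $\varphi$. Put

$$\ell(\theta)=p(\cdot-\theta)/p(\cdot)-1 .$$

We assume that the following conditions hold for some $s>1$.

**(P.1)** The density $p$ is bounded, has mean zero and finite moments of all orders, and $|\varphi(\omega)|\ge c(1+|\omega|)^{-s-1/2}$ for some $c>0$.

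**(P.2)** There is a polynomial $P(\theta)=\sum_{j=1}^q\theta^jP_j$ with coefficients $P_j\in L_2(p)$ such that
$$\|\ell(\theta)-P(\theta)\|_{L_2(p)}\le C|\theta|^s,\qquad|\theta|\le1 .$$

The first condition says that $p$ has at most $s$ derivatives in the mean square sense, and the second that it has at least $s$. The upper bounds use only (P.1), and the lower bounds only (P.2).

The Laplace density satisfies both with $s=3/2$. Indeed, $\varphi(\omega)=(1+\omega^2)^{-1}$, and $\ell(\theta)(y)-\theta\,\mathrm{sign}\,y$ is $O(|\theta|)$ for $|y|\le|\theta|$ and $O(\theta^2)$ elsewhere. Other examples are the sum of $k$ independent Laplace variables, with $s=2k-1/2$, and the densities proportional to $\exp(-|y|^a)$, $1/2<a<3/2$, with $s=a+1/2$.

We use the notation

$$\psi=n^{-\beta/(2\beta+1)},\qquad\lambda=\frac1{2\beta},\qquad\gamma=1+\lambda-s. \tag{2.2}$$

Thus $\psi$ is the usual rate of estimating $f$, and $n^{-1/2}=\psi^{1+\lambda}$. The inequality $\gamma>0$ means $\beta<1/(2s-2)$. In the theorems, $c$ and $C$ are positive constants independent of $n$, and $n$ is large enough.

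For small $r$ we obtain the exact order of the risk.

**Theorem 2.1** *Suppose that $r$ is not an even integer, $r<s$ and $\beta<1/(2s-2)$. Then*

$$c\le n^{\min\{\beta,\,1/(2s)\}}\,\mathcal R^*(n)\le C .$$

In general the rate has the form

$$\varepsilon=\max\{n^{-\beta},\ \psi^{1+\alpha}\}. \tag{2.3}$$

The term $n^{-\beta}$ accounts for the behaviour of $f$ between the design points. The number $\alpha\ge0$ measures the gain over estimating $f$.

**Theorem 2.2** *Suppose that $r$ is not an even integer, and define $\varepsilon$ by (2.3) with*

$$\alpha=\frac{\max\{\gamma,0\}}{\max\{r,s\}} .$$

*Then*
$$c\,\varepsilon(\log n)^{-r}\le\mathcal R^*(n)\le C\,\varepsilon(\log n)^2 .$$

So for these $r$ the white noise exponent is correct if and only if $\beta\ge1/(2s-2)$.

Now let $r$ be even. Call an integer $j$ *admissible* if $j=0$ or $1\le j<r-s-\lambda$. For admissible $j$ set

$$Q_j=\prod_{k=1}^j\frac{r-k-s}{r-k-s-\lambda},\qquad \alpha_j=\frac{\gamma Q_j+s-1}{rQ_j+(r-1-j)\lambda},$$

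where $Q_0=1$.

**Theorem 2.3** *Suppose that $r$ is an even integer, and define $\varepsilon$ by (2.3) with*

$$\alpha=\max\Big\{\frac\gamma r,\ \max_{j\ \mathrm{admissible}}\alpha_j\Big\}.$$

*Then*
$$c\,\varepsilon(\log n)^{-4r-2}\le\mathcal R^*(n)\le C\,\varepsilon(\log n)^2 .$$

The value $\alpha_0$ gives the white noise rate $n^{-\beta/(2\beta+1-1/r)}$. If $\gamma\le0$, then $\alpha=\alpha_0$, because $Q_j\ge1+j\lambda/r$.

As an illustration, take Laplace errors and let $\beta_*=(\sqrt{17}-1)/8\approx0.39$. Writing $\psi^{1+\alpha}=n^{-e}$, we obtain the following values.

| Norm | Smoothness | Exponent $e$ | White noise exponent |
|---|---|---|---|
| $1\le r\le3/2$ | $\beta<1$ | $\frac13$ | $\frac{\beta}{2\beta+1}$ |
| $r>3/2$, not even | $\beta<1$ | $\frac{\beta+(1-\beta)/(2r)}{2\beta+1}$ | $\frac{\beta}{2\beta+1}$ |
| $r=2$ | $\beta<\beta_*$ | $\frac{3\beta+1}{8\beta+4}$ | $\frac{2\beta}{4\beta+1}$ |
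| $r=4$ | $\beta<\beta_*$ | $\frac{7\beta+1}{16\beta+8}$ | $\frac{4\beta}{8\beta+3}$ |
| $r=4$ | $\beta_*\le\beta<1/2$ | $\frac{\beta(6\beta-1)}{12\beta^2+3\beta-1}$ | $\frac{4\beta}{8\beta+3}$ |

For these norms and the remaining values of $\beta$, the two exponents agree.

We do not determine the exact logarithmic factors in Theorems 2.2 and 2.3 outside the range of Theorem 2.1.

## 3 Estimation procedures

Split the design into $\lceil r\rceil+1$ blocks according to the residue of $i$ modulo $\lceil r\rceil+1$. We write $\langle\cdot\rangle$ for the average over the points $x$ of block $0$, and $Y=Y(x)$ for the observation at such a point. The estimators are built from two components.

The first is local smoothing. For $A\in[n^{-\beta},\psi]$ put

$$h=A^{1/\beta},\qquad\sigma(A)=(nh)^{-1/2}\in[\psi,1].$$

Given $x$ and a block, take the $\lceil\beta\rceil\lceil nh\rceil$ points of the block nearest to $x$. Divide them into $\lceil nh\rceil$ interlacing arithmetic progressions of $\lceil\beta\rceil$ points each. Interpolate the data on each progression by its Lagrange polynomial, and average the values of these polynomials at $x$.

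The result is a linear estimator $\sum_iW_i(x)Y_i$ which reproduces polynomials of degree less than $\beta$. Its weights satisfy

$$|W_i(x)|\le\frac{C}{nh}\,\mathbf 1(|x_i-x|\le Ch). \tag{3.1}$$

Its bias is therefore $O(A)$ and its standard deviation is $O(\sigma(A))$. We call it the local estimator of level $A$. Let $\widetilde f$ be the local estimator of level $\psi$ computed from the last block, and put $\tau=\psi\log n$.

The second component is deconvolution. For a function $g$ with Fourier transform $g^*(\omega)=\int e^{-i\omega\theta}g(\theta)\,d\theta$, define

$$\mathcal D_Tg(y)=\frac1{2\pi}\int_{|\omega|\le T}e^{i\omega y}\,\frac{g^*(\omega)}{\varphi(\omega)}\,d\omega .$$

Fix an infinitely differentiable $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For $\varepsilon\le B\le1$ and positive integers $a\le r$, set

$$H_B=\mathcal D_{1/\varepsilon}\big[|\theta|^r\chi(\theta/B)\big],\qquad G_{a,B}=\mathcal D_\infty\big[\theta^a\chi(\theta/B)\big].$$

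Suppose first that $r$ is not an even integer. In two cases a single component suffices:

$$\widehat F=\min\{1,\langle|\widetilde f|^r\rangle^{1/r}\}\quad\text{if }\gamma\le0,\qquad\quad \widehat F=\langle H_1(Y)\rangle_+^{1/r}\quad\text{if }\gamma>0,\ r<s. \tag{3.2}$$

If $\gamma>0$ and $r\ge s$, we use the plug-in estimator where $|f|$ is large and deconvolution elsewhere. The right threshold depends on the unknown norm, so we consider a range of thresholds. Let $\mathcal T$ consist of the numbers $t=1,2,4,\dots$ not exceeding $1/\varepsilon$. For $t\in\mathcal T$ define

$$I_t=\mathbf 1(|\widetilde f|\le2t\tau),\qquad\widehat\Phi_t=\big\langle(1-I_t)|\widetilde f|^r+I_tZ_t\big\rangle, \tag{3.3}$$

where

$$Z_t=H_B(Y),\qquad B=\min\{1,3t\tau\}. \tag{3.4}$$

The estimator $\widehat F$ is the smallest minimizer over $v\in[0,1]$ of

$$\Gamma(v)=\max_{t\in\mathcal T}\ t^{1-r}\Big(|\widehat\Phi_t-v^r|-\kappa_0v^r/t\Big)_+ . \tag{3.5}$$

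Here $\kappa_0$ is a sufficiently large constant determined by the known parameters.

### 3.1 The case of an even integer $r$

For even $r$ we keep (3.3) and (3.5) and change only $Z_t$. For arbitrary functions $f_1,\dots,f_{r-1}$,

$$f^r=f\,f_1\cdots f_{r-1}+\sum_{k=1}^{r-1}f_1\cdots f_{k-1}\,f^{r-k}(f-f_k). \tag{3.6}$$

If the $f_k$ are expectations of independent local estimators, the first term has an unbiased estimator. The $k$-th term of the sum is small relative to $f^r$ where $|f|$ is much larger than $|f-f_k|$. Elsewhere we estimate it by deconvolution.

To choose the levels, write $\varepsilon=\psi^{1+z}$ and put $y_0=rz-\gamma$ and $e_k=r-k-s-\lambda$. If $y_0\le0$, let $z_1=\dots=z_{r-1}=0$. Otherwise define recursively

$$z_k=\min\Big\{z,\ \frac{y_{k-1}}{(e_k)_+}\Big\},\qquad y_k=y_{k-1}+\lambda z_k, \tag{3.7}$$

with the convention $y/0=\infty$. Set $A_k=\psi^{1+z_k}\in[\varepsilon,\psi]$, and let $\widehat f_k$ be the local estimator of level $A_k$ computed from block $k$. With $B_k=\min\{1,tA_k\}$, define

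$$Z_t=Y\widehat f_1\cdots\widehat f_{r-1}+\sum_{k:\,A_k>\varepsilon}\widehat f_1\cdots\widehat f_{k-1}\Big(G_{r-k+1,B_k}(Y)-\widehat f_k\,G_{r-k,B_k}(Y)\Big). \tag{3.8}$$

**Remark 3.1.** The functions $H_B$ and $G_{a,B}$ depend on the error density. We make no claim about the rates when this density is unknown.

## 4 Proofs

We write $a\lesssim b$ if $a\le\kappa b$, where $\kappa$ depends only on $r,\beta,L,\varrho,s,p$ and $\chi$. The sample size is assumed large.

In all cases $0\le\alpha\le\lambda/r$. This follows from $\gamma<\lambda$ and from $\gamma Q_j+s-1=\lambda Q_j-(Q_j-1)(s-1)$. Consequently

$$\varepsilon^r\ge\psi^{r+\lambda},\qquad n^{-1/2}\le\varepsilon\le\psi. \tag{4.1}$$

### 4.1 Proof of the upper bounds in Theorems 2.1 and 2.2

Let $D=\langle|f|^r\rangle^{1/r}$. Every $f\in\Sigma$ satisfies $|f(x)-f(x')|\lesssim|x-x'|^{\min\{\beta,1\}}$. Compare $f$ with the step function which takes the values of $f$ on block $0$ over consecutive intervals of equal length. This gives

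$$\big|D-\|f\|_r\big|\lesssim n^{-\min\{\beta,1\}}\le\varepsilon. \tag{4.2}$$

The same bound holds for the discrete norm over any other block. It therefore suffices to estimate $D$.

**Lemma 4.1** *Let $\varepsilon\le B\le1$. For all $\theta$,*

$$E\,G_{a,B}(\theta+\xi)=\theta^a\chi(\theta/B),\qquad E\,G_{a,B}^2(\theta+\xi)\lesssim B^{2a-2s}.$$

*For $|\theta|\le B$,*

$$\big|E\,H_B(\theta+\xi)-|\theta|^r\big|\lesssim\varepsilon^r,\qquad E\,H_B^2(\theta+\xi)\lesssim\begin{cases}\varepsilon^{2r-2s},&r<s,\\ B^{2r-2s}\log n,&r\ge s.\end{cases}$$

**Proof.** By Fubini's theorem,
$$E\,\mathcal D_Tg(\theta+\xi)=\frac1{2\pi}\int_{|\omega|\le T}e^{i\omega\theta}g^*(\omega)\,d\omega .$$
By (P.1) and Plancherel's identity,

$$E\,(\mathcal D_Tg)^2(\theta+\xi)\lesssim\int_{|\omega|\le T}|g^*(\omega)|^2(1+|\omega|)^{2s+1}d\omega .$$

For $g=\theta^a\chi(\theta/B)$, the transform is $B^{a+1}$ times a fixed Schwartz function of $B\omega$. This gives the first two claims.

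The transform of $|\theta|^r\chi(\theta)$ is $O((1+|\omega|)^{-r-1})$. Hence for $g=|\theta|^r\chi(\theta/B)$ we have $|g^*(\omega)|\lesssim\min\{B,1/|\omega|\}^{r+1}$. The bias is at most a constant times $\int_{1/\varepsilon}^\infty\omega^{-r-1}d\omega$. The second moment is at most a constant times $B^{2r-2s}+\int_{1/B}^{1/\varepsilon}\omega^{2s-2r-1}d\omega$. ∎

**Lemma 4.2** *Let $\mathcal A$ be the event that $|\widetilde f-f|\le\tau$ at all design points. Then $\Pr(\mathcal A^c)\lesssim1/n$.*

**Proof.** The bias of $\widetilde f$ is $O(\psi)$, and (3.1) gives $\max_i|W_i|+\sum_iW_i^2\lesssim\psi^2$. Truncate the errors at $\psi^{-1/2}$. Since all moments are finite, this changes the sample with probability $O(1/n)$ and changes the mean of each error by $O(\psi)$. By Bernstein's inequality, the centered truncated sum exceeds $\tau/2$ in absolute value with probability at most $2\exp(-c\log^2n)$. A union bound completes the proof. ∎

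The next lemma will serve for both even and non-even $r$.

**Lemma 4.3** *Suppose that on $\mathcal A$, conditionally on the last block, for every $t\in\mathcal T$ the variable $\langle I_t(Z_t-|f|^r)\rangle$ has*

- *mean $O(D^r/t+t^{r-1}\varepsilon^r)$,*
- *standard deviation $O(t^{r-1}\varepsilon^r\log^rn)$,*

*uniformly in $t$ and $f$. Then, for $\kappa_0$ large enough, the estimator defined by (3.5) satisfies $E|\widehat F-D|\lesssim\varepsilon\log^2n$.*

**Proof.** On $\mathcal A$, the equality $I_t=0$ implies $|f|\ge t\tau$. At such points,

$$\big||\widetilde f|^r-|f|^r\big|\lesssim\tau|f|^{r-1}\le|f|^r/t .$$

Together with the hypothesis, this shows that on $\mathcal A$

$$|\widehat\Phi_t-D^r|\le\kappa_0D^r/t+t^{r-1}\zeta_t,$$

where $\zeta_t\ge0$ and $E\,\zeta_t\mathbf 1_{\mathcal A}\lesssim\varepsilon^r\log^rn$. Put $\mu=\varepsilon+(\sum_t\zeta_t)^{1/r}$. Since $|\mathcal T|\lesssim\log n$, we have $E\,\mu\mathbf 1_{\mathcal A}\lesssim\varepsilon\log^2n$. On $\mathcal A$ we also have $\Gamma(\widehat F)\le\Gamma(D)\le\mu^r$.

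Let $v=\max\{\widehat F,D\}\le1$. If $v\le\mu$, then $|\widehat F-D|\le\mu$. Otherwise choose $t\in\mathcal T$ with $v/(2\mu)<t\le v/\mu$. Then

$$|\widehat F-D|\le\frac{|\widehat F^r-D^r|}{v^{r-1}}\le\frac{2\kappa_0v}t+2\mu^r\Big(\frac tv\Big)^{r-1}\le(4\kappa_0+2)\mu .$$

Outside $\mathcal A$ the error is at most $1$, and Lemma 4.2 applies. ∎

We now prove the upper bounds for non-even $r$. If $\gamma\le0$, then $\varepsilon=\psi$, and Lemma 4.2 gives $E|\widehat F-D|\lesssim\varepsilon\log n$.

If $\gamma>0$ and $r<s$, then $\varepsilon=\max\{n^{-\beta},n^{-1/(2s)}\}$. By Lemma 4.1, the second estimator in (3.2) satisfies

$$\big(E|\widehat F-D|\big)^r\le E\big|\langle H_1(Y)\rangle-D^r\big|\lesssim\varepsilon^r+n^{-1/2}\varepsilon^{r-s}\le2\varepsilon^r .$$

This also proves the upper bound in Theorem 2.1.

Finally, let $\gamma>0$ and $r\ge s$. On $\mathcal A$, the equality $I_t=1$ implies $|f|\le\min\{1,3t\tau\}$. By Lemma 4.1, the conditional mean in Lemma 4.3 is $O(\varepsilon^r)$. The conditional standard deviation is at most a constant times

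$$n^{-1/2}(t\tau)^{r-s}\sqrt{\log n}\le t^{r-1}\psi^{r+\gamma}\log^rn\le t^{r-1}\varepsilon^r\log^rn .$$

Lemma 4.3 completes the proof. ∎

### 4.2 Proof of the upper bound in Theorem 2.3

Given levels $A_1,\dots,A_{r-1}$, write

$$\Pi=\prod_{j=1}^{r-1}\sigma(A_j),\qquad\Pi_k(B)=B^{r-k-s}\sigma(B)\prod_{j<k}\sigma(A_j).$$

Part (i) of the next lemma is needed here, and part (ii) in the lower bound.

**Lemma 4.4** *(i) The levels chosen in Section 3.1 satisfy $\Pi\le\sqrt n\,\varepsilon^r$. They also satisfy $\Pi_k(A_k)\le\sqrt n\,\varepsilon^r$ whenever $A_k>\varepsilon$.*

*(ii) Suppose that $\varepsilon=\psi^{1+\alpha}$. Then $\psi^{r-s}\ge\sqrt n\,\varepsilon^r$. Moreover, there are levels $\psi\ge A_1\ge\dots\ge A_{r-1}\ge\varepsilon$ such that*

$$\Pi\ge\sqrt n\,\varepsilon^r,\qquad\Pi_k(B)\ge\sqrt n\,\varepsilon^r\quad\text{for all }k\text{ and all }B\in[A_k,\psi].$$

**Proof.** Write $\varepsilon=\psi^{1+z}$, $A_k=\psi^{1+z_k}$, $B=\psi^{1+z'}$ and $y_k=rz-\gamma+\lambda\sum_{j\le k}z_j$. Since $\sigma(B)=\psi^{1-\lambda z'}$, we have

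$$\frac{\psi^{r-s}}{\sqrt n\,\varepsilon^r}=\psi^{-y_0},\qquad\frac{\Pi_k(B)}{\sqrt n\,\varepsilon^r}=\psi^{e_kz'-y_{k-1}},\qquad\frac{\Pi}{\sqrt n\,\varepsilon^r}=\psi^{s-1-y_{r-1}}. \tag{4.3}$$

If $y_0\le0$ and all $z_k=0$, this proves (i).

Now consider the recursion (3.7) for any $z>0$ with $y_0>0$. The numbers $y_k$ increase and the numbers $e_k$ decrease, so $z_1\le\dots\le z_{r-1}\le z$. If $e_k>0$, then $y_k\le(1+\lambda/e_k)y_{k-1}$, with equality when $z_k<z$. Hence, for every admissible $j$,

$$y_{r-1}\le Q_jy_0+(r-1-j)\lambda z .$$

Equality holds when $j$ is the number of indices with $z_k<z$, and this $j$ is admissible. The right-hand side is at most $s-1$ exactly when $z\le\alpha_j$. Therefore

$$y_{r-1}\le s-1\quad\Longleftrightarrow\quad z\le\max_j\alpha_j. \tag{4.4}$$

In the remaining case of (i) we have $\gamma/r<z\le\alpha$, so (4.4) gives $y_{r-1}\le s-1$. Also $e_kz_k=y_{k-1}$ whenever $z_k<z$. Thus (i) follows from (4.3).

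For (ii), run the recursion with $z>\alpha$. We obtain

$$y_0\ge0,\qquad(e_k)_+z_k\le y_{k-1},\qquad y_{r-1}\ge s-1 .$$

Let $z$ decrease to $\alpha$ along a sequence for which all $z_k$ converge. These inequalities and the ordering of the $z_k$ persist in the limit, and (4.3) gives (ii). ∎

We check the hypotheses of Lemma 4.3 for (3.8), working on $\mathcal A$ and conditionally on the last block.

*The mean.* Let $f_k=E\widehat f_k$, so that $|f-f_k|\lesssim A_k$. By (3.1), the matrix $(|W_i(x)|)$, with $x$ in block $0$, has bounded row and column sums. Jensen's inequality and (4.2) therefore give $\langle|f_k|^r\rangle^{1/r}\lesssim D+\varepsilon$.

Compare $EZ_t$ with (3.6). A term with $A_k=\varepsilon$ has been omitted. By Hölder's and Young's inequalities, it contributes at most a constant times

$$\varepsilon(D+\varepsilon)^{r-1}\lesssim D^r/t+t^{r-1}\varepsilon^r .$$

A term with $A_k>\varepsilon$ has been multiplied by $\chi(f/B_k)$. Since $|f|\le1$, this factor differs from $1$ only where $|f|>tA_k$, and there $|f-f_k|\lesssim|f|/t$. Such a term contributes at most a constant times

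$$t^{-1}\big\langle|f_1\cdots f_{k-1}|\,|f|^{r-k+1}\big\rangle\lesssim(D+\varepsilon)^r/t .$$

*The standard deviation.* Each summand of (3.8) has, up to sign, the form $F_0\widehat f_1\cdots\widehat f_b$. There are two possibilities:

- $F_0=Y$ and $b=r-1$. In this case put $\rho_0=1$.
- $F_0=G_{a,B_k}(Y)$, with $a+b=r$ and $b\in\{k-1,k\}$. In this case put $\rho_0=B_k^{a-s}$.

Put also $\rho_j=t\sigma(A_j)\log n$ for $j\ge1$. Where $I_t=1$, we have $|f|\le3t\tau$. Since $B_k\le t\psi$ and $\sigma(A_j)\ge\psi$, at these points

$$\mathrm{Var}\,F_0\lesssim\rho_0^2,\qquad E\widehat f_j^{\,2}\lesssim\rho_j^2,\qquad|EF_0|\lesssim\rho_0\rho_j\quad(j\ge1). \tag{4.5}$$

For a deterministic function $u$,

$$\mathrm{Var}\langle uF_0\rangle\lesssim\rho_0^2\langle u^2\rangle/n,\qquad\mathrm{Var}\langle u\widehat f_j\rangle\lesssim\langle u^2\rangle/n. \tag{4.6}$$

The second bound holds because a matrix with bounded absolute row and column sums has bounded operator norm.

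Replace the independent factors $F_0,\widehat f_1,\dots,\widehat f_b$ by their expectations one at a time, in this order. Apply (4.6) to each difference, conditionally on the other blocks, and then use (4.5). We get

$$\big(\mathrm{Var}\langle I_tF_0\widehat f_1\cdots\widehat f_b\rangle\big)^{1/2}\lesssim n^{-1/2}\rho_0\rho_1\cdots\rho_b .$$

For $F_0=Y$ the right-hand side equals $n^{-1/2}(t\log n)^{r-1}\Pi$. For the other summands, note that

$$B_k^{a-s}=B_k^{a-1}B_k^{1-s}\le t^{a-1}A_k^{a-s},\qquad A_k\le\sigma(A_k).$$

The right-hand side is then at most $n^{-1/2}(t\log n)^{r-1}\Pi_k(A_k)$. By Lemma 4.4(i), all these quantities are at most $(t\log n)^{r-1}\varepsilon^r$. Lemma 4.3 and (4.2) give the upper bound. ∎

### 4.3 Proof of the lower bounds in Theorems 2.1 and 2.2

We begin with a reduction which applies to every $r$. Let $b$ be the cardinal B-spline of order $d=\lceil\beta\rceil+1$. We use the following standard properties; see de Boor (2001). The function $b$ is positive on $(0,d)$ and zero elsewhere. Its derivative of order $d-2$ is Lipschitz, its integer translates sum to $1$, and

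$$b(x)=2^{1-d}\sum_{j=0}^d\binom djb(2x-j). \tag{4.7}$$

For a small constant $c$, the function $cn^{-\beta}\sum_ib(d(nx-i))$ belongs to $\Sigma$. It vanishes on the design and has norm of order $n^{-\beta}$. Hence $\mathcal R^*(n)\gtrsim n^{-\beta}$, and from now on we may assume that $\varepsilon=\psi^{1+\alpha}\ge n^{-\beta}$.

Divide $(0,1]$ into $N=\lfloor n^{1/(2\beta+1)}\rfloor$ cells of length $h_0=1/N$. Let $m$ be the largest number of design points in a cell. Then $N\asymp\psi^{-2\lambda}$ and $m\asymp\psi^{-2}$.

Let $\mathcal G$ consist of the functions $g$ on the real line which vanish outside $(0,h_0)$, are bounded by $\psi$, and satisfy the Hölder condition with constant $L/2$. Placing a translate of a member of $\mathcal G$ in each cell gives a member of $\Sigma$.

Let $\mathcal S$ be the family of nonempty sets of design points contained in a single cell. When evaluating $g\in\mathcal G$ on such a set, we identify its cell with $(0,h_0]$. For a finitely supported signed measure $\nu$ on $\mathcal G$, with total variation $\|\nu\|$, put

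$$M_\nu(S)=\int\bigotimes_{x\in S}\ell(g(x))\,\nu(dg),\qquad M^P_\nu(S)=\int\bigotimes_{x\in S}P(g(x))\,\nu(dg).$$

These are elements of $L_2(p^{\otimes|S|})$. Finally, let $U(g)=N\int|g|^r$.

**Lemma 4.5** *Suppose that*

$$\|\nu\|\le\tfrac12,\qquad\sum_{S\in\mathcal S}\|M_\nu(S)\|^2\le\tfrac14,\qquad\int U\,d|\nu|\lesssim\varepsilon^r .$$

*Suppose also that $|\int U\,d\nu|\ge\delta\varepsilon^r$, where $1/\delta$ is at most a fixed power of $\log n$. Then $\mathcal R^*(n)\gtrsim\delta\varepsilon$.*

**Proof.** Complete the positive and negative parts $\nu_\pm$ of $\nu$ to probability measures by adding mass at $g=0$. Drawing $g$ independently in each cell gives two priors on $\Sigma$.

Relative to $f=0$, the observations in one cell have mixture densities $1+\sum_SM_{\nu_\pm}(S)$, where $S$ runs over the nonempty sets of design points in the cell. Both densities are at least $1/2$. Terms with different $S$ are orthogonal, because $\ell(\theta)$ has mean zero.

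Bound the Kullback divergence by the $\chi^2$ divergence in each cell and sum over the cells. The divergence between the two mixtures is at most $2\sum_{S\in\mathcal S}\|M_\nu(S)\|^2\le1/2$. By Pinsker's inequality, the two error probabilities of any test between them sum to at least $1/2$.

Under either prior, $\|f\|_r^r$ is the average of $N$ independent copies of $U$. The two means are $O(\varepsilon^r)$ and differ by at least $\delta\varepsilon^r$. Since $U\le\psi^r$, (4.1) shows that the variances are at most a constant times

$$\psi^r\varepsilon^r/N\lesssim\psi^\lambda\varepsilon^{2r}=o(\delta^2\varepsilon^{2r}).$$

So, with prior probabilities tending to $1$, the norm $\|f\|_r$ lies in two intervals, one for each prior, at distance at least $c\delta\varepsilon$. Assign an estimate to the nearer interval. The bound on the errors of this test gives the claim. ∎

To bound the sum in Lemma 4.5, we split it at $|S|=K$. Suppose that $\|\nu\|\le1$ and that $\nu$ is carried by functions bounded by $B\le\psi$. By (P.2), both $\|\ell(\theta)\|$ and $\|P(\theta)\|$ are $O(|\theta|)$. There are at most $nm^{k-1}/k!$ sets of size $k$ in $\mathcal S$. Hence

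$$\sum_{|S|>K}\|M_\nu(S)\|^2\le n\sum_{k>K}\frac{(\kappa B^2/\psi^2)^k}{k!}. \tag{4.8}$$

This tends to zero for $K=\lceil\log n\rceil$. If $B/\psi$ is at most a fixed negative power of $n$, it tends to zero for a large enough constant $K$.

**Lemma 4.6** *Let $\nu$ be carried by functions bounded by $B\le\psi$. Let $\mathcal C\subset\mathcal S$ be a family of sets of size $k+1$, where $0\le k\le r$. Suppose that $M_\nu(S)=M^P_\nu(S)=0$ whenever $|S|\le K$ and $S$ contains no member of $\mathcal C$. Then*

$$\sum_{|S|\le K}\|M_\nu(S)-M_\nu^P(S)\|^2\lesssim\|\nu\|^2\,|\mathcal C|\,B^{2(k+s)} .$$

*In particular, this sum is always $O(\|\nu\|^2nB^{2s})$.*

**Proof.** Replace the factors $\ell$ by $P$ one at a time. For $|S|=j$, condition (P.2) gives

$$\|M_\nu(S)-M^P_\nu(S)\|\le\|\nu\|\kappa^jB^{j-1+s}.$$

At most $|\mathcal C|m^i/i!$ sets of size $k+1+i$ contain a member of $\mathcal C$. Sum over $i\ge0$ and use $mB^2\lesssim1$. For the last assertion, let $\mathcal C$ consist of all singletons. ∎

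Now let $r$ be other than an even integer. By a theorem of Bernstein (1938), the uniform distance on $[-1,1]$ from $|\theta|^r$ to the polynomials of degree at most $j$ is at least $c_rj^{-r}$, with $c_r>0$. By duality, there is a finitely supported signed measure $\eta$ on $[-1,1]$ such that

$$\|\eta\|=1,\qquad\int\theta^j\,d\eta=0\quad(0\le j\le qK),\qquad\int|\theta|^r\,d\eta\gtrsim K^{-r}.$$

Choose

$$(A,\vartheta)=\begin{cases}(\psi,\ c_1\psi^\gamma),&\gamma>0\text{ and }r>s,\\ (\varepsilon,\ c_1),&\text{otherwise},\end{cases}$$

where $c_1$ is a small constant. In every case $\vartheta A^r=c_1\varepsilon^r$ and $\vartheta^2nA^{2s}\le c_1^2$.

Let $\nu$ be the image of $\vartheta\eta$ under the map $\theta\mapsto c_0\theta A\,b(d\,\cdot/h_0)$. This map takes values in $\mathcal G$ if $c_0$ is small. We have

$$\int U\,d|\nu|\lesssim\varepsilon^r,\qquad\int U\,d\nu\gtrsim K^{-r}\varepsilon^r .$$

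For $|S|\le K$, the integrand of $M_\nu^P(S)$ is a polynomial in $\theta$ of degree at most $qK$, so $M_\nu^P(S)=0$. Take $K=\lceil\log n\rceil$. Lemma 4.6 and (4.8) give

$$\sum_{S\in\mathcal S}\|M_\nu(S)\|^2\le\kappa c_1^2+o(1).$$

For small $c_1$, Lemma 4.5 yields $\mathcal R^*(n)\gtrsim\varepsilon K^{-r}$. This proves Theorem 2.2.

Under the assumptions of Theorem 2.1, $A/\psi=\psi^{\gamma/s}$ is a negative power of $n$. We may then take $K$ constant, which proves that theorem. ∎

### 4.4 Proof of the lower bound in Theorem 2.3

We first describe the plan. A measure on bumps of width $h_0$ can change $\int f^r$ and leave all other low-order moments unchanged. This change is visible in the products $g(x_1)\cdots g(x_r)$, which can be averaged over all $r$-tuples in a cell. We cancel it on most tuples by adding measures carried by finer and smaller functions. These measures have vanishing low-dimensional marginals. They therefore leave $\int f^r$ unchanged, and Lemma 4.6 limits what deconvolution can learn from them.

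Throughout, $K=\lceil\log n\rceil$. For $l\ge0$ put

$$h_l=2^{-l}h_0,\qquad B_l=h_l^\beta,\qquad b_{l,a}(x)=b(dx/h_l-a).$$

(The notation $B_k$ of Section 3.1 is no longer needed.) Let $J_{l,a}$ be the open interval of length $h_l$ on which $b_{l,a}$ is positive. We use only those integers $a$ for which $J_{l,a}\subset(0,h_0)$. We have $\psi\le B_0\le2\psi$, and $B_l\le\psi$ for $l\ge1$.

There is a constant $c_0>0$ such that all functions

$$g=c_0B_l\sum_az_ab_{l,a},\qquad0\le z_a\le r, \tag{4.9}$$

belong to $\mathcal G$ and are bounded by $B_l/2$.

An *array of level $l$* is a real function $v$ of $\mathbf a=(a_1,\dots,a_r)$. It defines the kernel

$$C_l[v](x_1,\dots,x_r)=\sum_{\mathbf a}v(\mathbf a)\prod_{i=1}^rb_{l,a_i}(x_i).$$

Let $\|v\|_\otimes$ be the infimum of $\sum_j|c_j|$ over all finite representations

$$v=\sum_jc_j\,u_{j,1}\otimes\dots\otimes u_{j,r}$$

in which the vectors $u_{j,i}$ have entries in $[0,1]$. This is a version of the projective tensor norm. It is submultiplicative under entrywise products of arrays.

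**Lemma 4.7** *Let $v$ be a symmetric array of level $l$. There is a finitely supported signed measure $\mu_v$ on functions of the form (4.9) with the following properties.*

*(a) $\|\mu_v\|\lesssim K^{4r}B_l^{-r}\|v\|_\otimes$.*

*(b) Let $j\le qK$, and let $x_1,\dots,x_j$ include at most $K$ distinct points. Then $\int g(x_1)\cdots g(x_j)\,d\mu_v$ equals $C_l[v](x_1,\dots,x_r)$ if $j=r$, and equals zero otherwise.*

*(c) Let $\Psi(g)$ depend only on the values of $g$ on a set $S$ with $|S|\le K$. Then $\int\Psi\,d\mu_v=0$ unless $S$ meets all of $J_{l,a_1},\dots,J_{l,a_r}$ for some $\mathbf a$ with $v(\mathbf a)\ne0$.*

**Proof.** For a polynomial $Q$ of degree at most $k$, Markov's inequality on $[0,1]$ states that $\|Q'\|_\infty\le2k^2\|Q\|_\infty$. By duality, for $j\le k$ there is a finitely supported signed measure $\eta_{j,k}$ on $[0,1]$ such that

$$\int t^i\,\eta_{j,k}(dt)=\mathbf 1(i=j)\quad(0\le i\le k),\qquad\|\eta_{j,k}\|\le(2k^2)^j .$$

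Consider first a product array $u_1\otimes\dots\otimes u_r$ whose factors have entries in $[0,1]$. Given $\theta,t_1,\dots,t_r\in[0,1]$, let $z_{i,a}$ be independent Bernoulli variables with means $t_iu_i(a)$. Put

$$g=c_0B_l\,\theta\sum_{i,a}z_{i,a}b_{l,a}.$$

Let $\Psi$ be as in (c). At most $dK$ of the splines are nonzero somewhere on $S$. Hence $E\Psi(g)$ is a polynomial of degree at most $dK$ in each $t_i$. It is affine in each Bernoulli mean, so its coefficient of $t_1\cdots t_r$ is

$$\sum_{\mathbf a}u_1(a_1)\cdots u_r(a_r)\,\partial_{\mathbf a}\Psi(\theta),$$

where

$$\partial_{\mathbf a}\Psi(\theta)=\sum_{T\subset\{1,\dots,r\}}(-1)^{r-|T|}\,\Psi\Big(c_0B_l\,\theta\sum_{i\in T}b_{l,a_i}\Big).$$

Integrate the law of $g$ against $\eta_{r,qK}(d\theta)\prod_i\eta_{1,dK}(dt_i)$ and divide by $r!(c_0B_l)^r$. Combine the resulting measures according to a representation of $v$ with $\sum|c_j|\le2\|v\|_\otimes$. We obtain a measure $\mu_v$ which satisfies (a) and

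$$\int\Psi\,d\mu_v=\frac1{r!(c_0B_l)^r}\sum_{\mathbf a}v(\mathbf a)\int\partial_{\mathbf a}\Psi(\theta)\,\eta_{r,qK}(d\theta).$$

If $S$ misses $J_{l,a_i}$, the terms of $\partial_{\mathbf a}\Psi$ with and without $i$ cancel. This proves (c).

For $\Psi=g(x_1)\cdots g(x_j)$, the function $\partial_{\mathbf a}\Psi$ is a multiple of $\theta^j$. Its integral thus vanishes unless $j=r$. For $j=r$ it equals $(c_0B_l\theta)^r$ times the sum of $\prod_ib_{l,a_i}(x_{\pi(i)})$ over all permutations $\pi$. Since $v$ is symmetric, (b) follows. ∎

We now choose the arrays. Take the levels $A_k$ from Lemma 4.4(ii), and let $l_k$ be the largest $l\ge0$ with $B_l\ge A_k$. Then

$$l_1\le\dots\le l_{r-1}=:l_*\lesssim K,\qquad nh_{l_k}\asymp\sigma(A_k)^{-2}.$$

For $1\le l\le l_*$ put $k(l)=\min\{k:l\le l_k\}$.

Formula (4.7), applied in each variable, defines a refinement map $R$ from arrays of level $l-1$ to arrays of level $l$, with $C_l[Rv]=C_{l-1}[v]$. The even-indexed coefficients in (4.7) sum to $1$, and so do the odd-indexed ones. Hence $R$ preserves the property of having entries in $[0,1]$, and $\|Rv\|_\otimes\le\|v\|_\otimes$. Also, when one tuple contributes to another under $R$, each interval of the new tuple lies inside the corresponding interval of the old one.

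Let $\pi_l(\mathbf a)$ be the least size of a set meeting all of $J_{l,a_1},\dots,J_{l,a_r}$. By the last observation, this number cannot decrease under refinement.

Let $w_0=1$ be the array of level $0$, whose only index is $(0,\dots,0)$. For $1\le l\le l_*$ define

$$w_l=\mathbf 1(\pi_l\le k(l))\,Rw_{l-1},\qquad v_l=\mathbf 1(\pi_l>k(l))\,Rw_{l-1}.$$

These arrays are symmetric and have entries in $[0,1]$. By telescoping,

$$C_0[w_0]-\sum_{l=1}^{l_*}C_l[v_l]=C_{l_*}[w_{l_*}]. \tag{4.10}$$

**Lemma 4.8** *Uniformly in $l$, one has $\|w_l\|_\otimes\lesssim1$ and $\|v_l\|_\otimes\lesssim1$.*

**Proof.** Let $\zeta_a$ be independent random signs. For any integer $c$, we have $\mathbf 1(a_i-a_j=c)=E\,\zeta_{a_i-c}\zeta_{a_j}$. A sign vector is the difference of two vectors with entries in $\{0,1\}$, so this array has norm at most $4$. Summing over $|c|<d$ shows that the array $\mathbf 1(J_{l,a_i}\cap J_{l,a_j}\ne\emptyset)$ has norm at most $8d$.

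Finitely many pairwise intersecting intervals have a common point. Hence $\pi_l$ is determined by these $\binom r2$ indicators, and $\mathbf 1(\pi_l\le k)$ is a polynomial in them depending only on $r$ and $k$. By submultiplicativity, its norm is bounded by a constant $\kappa\ge1$.

Since $\pi_l$ cannot decrease under refinement, consecutive cut-offs with the same $k$ can be replaced by the last of them. With $l_0=0$, this gives

$$w_l=\mathbf 1(\pi_l\le k)\,R^{\,l-l_{k-1}}w_{l_{k-1}},\qquad l_{k-1}<l\le l_k .$$

Therefore $\|w_l\|_\otimes\le\kappa^{r-1}$. The bound for $v_l=Rw_{l-1}-w_l$ follows. ∎

**Lemma 4.9** *Let $0\le k\le r-1$ and $H_1,\dots,H_k>0$. Consider the sets $S\in\mathcal S$ of size $k+1$ which, for each $j\le k$, can be covered by $j$ intervals of length $H_j$. Their number is at most $k!\,n\prod_{j\le k}(nH_j)$.*

**Proof.** Consider the $k$ gaps between consecutive points of $S$. The $j$-th largest gap is at most $H_j$, since otherwise $S$ would contain $j+1$ points at mutual distances greater than $H_j$. There are at most $n$ choices of the leftmost point, $k!$ orderings of the gaps, and $nH_j$ values of the $j$-th largest gap. ∎

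We apply Lemma 4.5 to

$$\nu=\sum_{l=0}^{l_*}\nu_l,\qquad\nu_0=\Delta\mu_{w_0},\qquad\nu_l=-\Delta\mu_{v_l}\ \ (l\ge1),\qquad\Delta=K^{-4r-2}\varepsilon^r .$$

By Lemmas 4.7 and 4.8,

$$\|\nu_l\|\lesssim K^{-2}(\varepsilon/B_l)^r. \tag{4.11}$$

Since $B_l\ge\varepsilon$ and $l_*\lesssim K$, it follows that $\|\nu\|\lesssim1/K$ and $\int U\,d|\nu|\lesssim\varepsilon^r$.

The intervals of a tuple in the support of $v_l$ have no common point, so $C_l[v_l](x,\dots,x)=0$. Since $r$ is even, Lemma 4.7(b) gives

$$\int U\,d\nu=\Delta N\int b_{0,0}^r\asymp\Delta. \tag{4.12}$$

It remains to bound $\sum_S\|M_\nu(S)\|^2$. The sets with $|S|>K$ contribute $o(1)$ by (4.8). For the other sets we write

$$M_\nu=M_\nu^P+\sum_{l=0}^{l_*}\big(M_{\nu_l}-M_{\nu_l}^P\big). \tag{4.13}$$

We shall use the following covering property. Every tuple in the support of $w_{l_j}$ has $\pi_{l_j}\le j$. The union of its intervals is therefore covered by $j$ intervals of length $2h_{l_j}$. The same covering serves every tuple obtained from it by refinement.

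*The polynomial term.* Expand $M_\nu^P(S)$ into monomials in the values of $g$. By Lemma 4.7(b) and (4.10), only monomials of degree $r$ survive. Their integrals are values of $\Delta C_{l_*}[w_{l_*}]$, which lie in $[0,\Delta]$. Thus $\|M_\nu^P(S)\|\lesssim\Delta$.

Moreover, $M_\nu^P(S)=0$ unless $|S|\le r$ and $S$ lies in the union of the intervals of a tuple in the support of $w_{l_*}$. By the covering property and Lemma 4.9, the number of such sets is at most a constant times

$$n\sum_{k=0}^{r-1}\prod_{j\le k}\sigma(A_j)^{-2}\lesssim n\,\Pi^{-2}\le\varepsilon^{-2r}.$$

Here we used $\sigma(A_j)\le1$ and Lemma 4.4(ii). Hence

$$\sum_{|S|\le K}\|M_\nu^P(S)\|^2\lesssim\Delta^2\varepsilon^{-2r}=o(1). \tag{4.14}$$

*The remainder terms.* Let $l\ge1$, $k=k(l)$ and $|S|\le K$. By Lemma 4.7(c), both $M_{\nu_l}(S)$ and $M^P_{\nu_l}(S)$ vanish unless $S$ meets all the intervals of a tuple in the support of $v_l$. Such a tuple has $\pi_l>k$, so $S$ then contains $k+1$ points in the union of its intervals.

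For each $j<k$, this union is covered by $j$ intervals of length $2h_{l_j}$. It is also covered by $k$ intervals of length $4h_l$, because the tuple is obtained from one with $\pi_{l-1}\le k$. By Lemma 4.9, we can therefore apply Lemma 4.6 with a family $\mathcal C$ of sets of size $k+1$ satisfying

$$|\mathcal C|\lesssim n\,\sigma(B_l)^{-2}\prod_{j<k}\sigma(A_j)^{-2}=\frac{nB_l^{2(r-k-s)}}{\Pi_k(B_l)^2}\le\frac{B_l^{2(r-k-s)}}{\varepsilon^{2r}} .$$

The last inequality is Lemma 4.4(ii), since $B_l\in[A_k,\psi]$.

For $l=0$, take $k=0$ and let $\mathcal C$ consist of all singletons. The same final bound holds up to a constant, because $n\le\psi^{2(r-s)}\varepsilon^{-2r}$ by Lemma 4.4(ii).

Lemma 4.6 and (4.11) now give, for every $l$,

$$\sum_{|S|\le K}\|M_{\nu_l}(S)-M^P_{\nu_l}(S)\|^2\lesssim\|\nu_l\|^2(B_l/\varepsilon)^{2r}\lesssim K^{-4}. \tag{4.15}$$

There are $O(K)$ levels. By (4.13)–(4.15) and the triangle inequality, $\sum_S\|M_\nu(S)\|^2=o(1)$. Lemma 4.5 and (4.12) yield

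$$\mathcal R^*(n)\gtrsim\varepsilon K^{-4r-2},$$

which completes the proof of Theorem 2.3. ∎
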